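# Static Product Rankings under Social Learning Characterize Logit Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maglaras, Scarsini, Shin and Vaccari study a platform that ranks products while consumers learn quality from reviews. In their fluid model with logit demand, a platform that knows the qualities should keep one ranking throughout a long horizon, and sorting by rating has finite regret. We ask how far these conclusions extend when consumers have i.i.d. tastes with another smooth positive density. We keep the fluid model and take prices to be equal. We obtain three results. First, with two products, long-horizon static optimality holds for all search costs if and only if tastes are Gumbel. For every other distribution there is a search cost at which the informed static ranking has infinite worst-case regret. So does every index policy that is increasing in the rating and nonincreasing in the number of reviews. Second, with normal tastes, $K$ products and search cost $g(K)\gg\sqrt{\log K}$, a single product underrated by $\delta$ can make the informed static ranking lose $e^{(\delta+o(1))g(K)}$. With linear search cost, an uninformed policy then beats it by an amount exponential in $K$. Third, for three identical underrated products with normal tastes and an open set of search costs, a policy that cycles in logarithmic time beats every policy with convergent display frequencies by order $\log T$.

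*Key words*: social learning, online reviews, product ranking, random utility, regret lower bounds

## 1. Introduction

### 1.1. Motivation

A platform that knows a product to be underrated has an evident reason to promote it. A spell at the top of the list brings reviews, the reviews correct the rating, and later sales rise. Maglaras et al. (2023, Proposition 4.1) show that under multinomial logit (MNL) demand this is not worthwhile. Over a long horizon, an informed platform should display from the outset the ranking that will be best once learning is complete.

This static oracle is the benchmark for their analysis of uninformed platforms. With $K$ products and search cost $g(j)$ at position $j$, they obtain a worst-case regret of order $e^{g(K)}/\sum_{j\le K}e^{-g(j)}$ for the greedy policy. A semi-greedy policy improves the constant. The bound does not deteriorate when qualities are close together.

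Their market model allows general i.i.d. tastes, and they adopt MNL demand to keep the ranking problem tractable. One may therefore hope that the conclusions hold, at least approximately, for other taste distributions. We show that they characterize the logit model, and we measure how much is lost outside it.

### 1.2. High-level Overview of the Model

We use the fluid model of Maglaras et al. (2023), with equal prices and equal prior weights. A consumer values a product at its rating, less its price and the search cost of its position, plus a random taste. Purchases generate reviews, which move the rating toward the true quality. Regret is the long-run shortfall from the best dynamic policy of an informed platform. The taste distribution need not be Gumbel.

### 1.3. Summary of the Main Results

Our first result is a characterization for two products at a common price in $(0,1)$ (Theorem 4.1). Among taste distributions with a smooth positive density, each of the following holds for all search costs exactly when the distribution is Gumbel:

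- the static oracle is optimal over long horizons;
- the static oracle has finite worst-case regret;
- some monotone index policy has finite worst-case regret.

The last class includes the greedy and semi-greedy policies, as well as every policy that adds to the rating a bonus that decreases with the number of reviews. With normal tastes and quality gap $\eta$, the best worst-case regret in this class is $\Theta(\log(1/\eta))$. For the static oracle we also find the leading constant (Theorem 4.2).

The loss is much larger on long lists. With normal tastes and $g(K)/\sqrt{\log K}\to\infty$, the static oracle loses at least $e^{(\delta-o(1))g(K)}$ if the worst product alone is underrated, by $\delta\in(0,1)$. The exponent is exact when qualities and search costs are polynomially separated (Theorem 4.3). Thus the informed benchmark under probit demand can be almost as bad, on the exponential scale, as the greedy policy under logit demand.

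Finally, it may be suboptimal ever to settle down. For three identical underrated products with normal tastes and suitable search costs, every policy whose display frequencies converge is beaten by order $\log T$ by one that cycles forever (Theorem 4.4).

All of these results concern the fluid model. None contradicts the results of Maglaras et al. (2023) quoted above, which are stated for MNL demand.

### 1.4. Related Literature

The closest work is Maglaras et al. (2023), whose fluid approach builds on Crapis et al. (2017). Abeliuk et al. (2016) study logit ranking under social influence. Berbeglia et al. (2021) consider mixtures of logit segments and show that the myopically optimal ranking is NP-hard to compute. Grant and Leslie (2023) and Chen et al. (2026) give regret bounds for position-dependent MNL bandits, in which demand is unknown but does not respond to reviews. We know of no earlier converse to static optimality under review-based learning.

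Baek et al. (2026) characterize optimal exploration of new products under MNL demand. They use independence of irrelevant alternatives (IIA) to show that the expected number of non-buyers before an entrant's first sale does not depend on the assortment. The same property underlies the epochs of Agrawal et al. (2019). Our proof for the Gumbel case is a fluid version of this idea. Our accounting of lost sales per review in Theorem 4.3 parallels the epoch regret of Baek et al.

That IIA forces i.i.d. tastes to be Gumbel is due to McFadden (1974) and, for three alternatives, Yellott (1977). We reduce finite regret to an infinitesimal form of IIA on a restricted range of utilities, and then adapt Yellott's Fourier argument to that range. The test of a steady state against fast oscillations in Theorem 4.4 comes from singular and periodic control (Goh, 1966; Bittanti et al., 1973).

**Notation.** We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\mathbf 1$ for the vector of ones. "Gumbel" allows any location and scale.

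**The organization of the paper.** Section 2 sets out the model. Section 3 identifies the quantity that determines where reviews should be collected. Section 4 states the main results. All proofs are in Appendix A.

## 2. Modeling Framework

### 2.1. Demand and Learning Dynamics

**Purchase decision.** A ranking $z$ is a permutation that puts product $k\in\{1,\dots,K\}$ in position $z_k$. The search cost $g$ is strictly increasing, with $g(1)=0$. Every product has price $p>0$. At ratings $\hat{\boldsymbol q}$, product $k$ has utility $u_k=\hat q_k-p-g(z_k)$, and the outside option has $u_0=0$. A consumer maximizes $u_k+\xi_k$, where $\xi_0,\dots,\xi_K$ are i.i.d. with distribution $F$.

**Assumption 2.1.** *$F$ has a positive, continuously differentiable density $f$ on $\mathbb R$, and $f$ and $f'$ are bounded.*

We maintain this assumption throughout. The choice probabilities

$$d_k(\hat{\boldsymbol q},z)=\int f(x-u_k)\prod_{j\ne k}F(x-u_j)\,dx,\qquad k=0,\dots,K,$$

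are then positive and twice continuously differentiable in the utilities. The sales rate is $r(\hat{\boldsymbol q},z)=1-d_0(\hat{\boldsymbol q},z)$.

**Reviews.** A configuration $Q=(\boldsymbol q,\hat{\boldsymbol q}_0)\in[0,1]^K\times[0,1]^K$ lists the true qualities and the initial ratings. A *control* is a measurable path $\pi(t)$ of probability distributions over rankings. Let $N_k$ be the number of reviews of product $k$ plus the prior weight $B_0>0$. The fluid dynamics are

$$\dot N_k=\sum_z\pi_z\,d_k(\hat{\boldsymbol q},z),\qquad N_k(0)=B_0,\qquad \hat q_k=q_k-\frac{c_k}{N_k},\qquad c_k:=B_0(q_k-\hat q_{k,0}).$$

Product $k$ is underrated if $c_k>0$ and overrated if $c_k<0$.

### 2.2. The Platform's Ranking Problem

**Regret.** We measure revenue in commissions, so that $R_T=\sum_k(N_k(T)-B_0)$. Let $R_T^*(Q)$ be its supremum over all controls. A policy $\Pi$ assigns a control to each configuration, and its regret is

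$$\mathfrak R_\Pi(Q):=\liminf_{T\to\infty}\{R_T^*(Q)-R_T^\Pi(Q)\}.$$

All our upper bounds also hold for the limit superior.

Call $Q$ *generic* if $r(\boldsymbol q,\cdot)$ has a unique maximizer $z_\infty$. In that case let

$$\Gamma:=r(\boldsymbol q,z_\infty)-\max_{z\ne z_\infty}r(\boldsymbol q,z).$$

The worst-case regret $\mathfrak R^K_\Pi$ is the supremum of $\mathfrak R_\Pi(Q)$ over generic $Q$, with no restriction on initial ratings.

**Policies.** The *static oracle* $\mathsf S$ always displays $z_\infty$. Every other constant control has regret linear in $T$ at a generic configuration.

A *monotone index policy* has an index $I(\hat q,N,t)$ that is strictly increasing in $\hat q$ and nonincreasing in $N$. At almost every time it uses only rankings that list the products in nonincreasing order of $I(\hat q_k,N_k,t)$. Ties may be split in any way. For continuous $I$, such controls exist by the standard theory of differential inclusions (Filippov, 1988).

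The greedy policy $\mathsf G$ has $I=\hat q$. The semi-greedy policy $\mathsf{SG}$ has $I=\hat q+u/N$ for a constant $u>0$. These are the equal-price forms of the policies of Maglaras et al. (2023).

**Remark 2.1.** A lower bound for uninformed policies in the fluid model must restrict the policy class. Reviews are noiseless, so a policy that remembers two values of $(\hat q_k,N_k)$ can compute $q_k$.

## 3. Preliminaries: The Cost of Collecting Reviews

### 3.1. Position Statistics

Suppose that all products have rating $q$. Let $a_j$ be the demand for the product in position $j$, and let $m_j$ be the derivative of $r$ with respect to that product's rating. Put $h=f/F$, $u_j=q-p-g(j)$ and $H(x)=F(x)\prod_{j=1}^K F(x-u_j)$. Then

$$a_j=\int h(x-u_j)H(x)\,dx,\qquad m_j=\int h(x)h(x-u_j)H(x)\,dx,\qquad \kappa_j:=\frac{m_j}{a_j}. \tag{3.1}$$

A higher utility gives a higher demand, so $a_1>\dots>a_K$.

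An underrated product in position $j$ costs the platform about $m_jc_k/N_k$ sales per unit time, while it collects $a_j$ reviews. Each review therefore costs $\kappa_jc_k/N_k$. The next proposition says that only under logit demand is this cost always independent of position.

**Proposition 3.1.** *Let $K=2$ and write $\gamma=g(2)$.*

*(a) Fix $p\in(0,1)$. Then $\kappa_1=\kappa_2$ for all $q\in(0,1)$ and $\gamma>0$ if and only if $F$ is Gumbel. If $F$ is not Gumbel, some such $(q,\gamma)$ has both $\kappa_1\ne\kappa_2$ and $m_1\ne m_2$.*

*(b) If $F=\Phi$, then $\kappa_1<\kappa_2$ and $m_1>m_2$ for all $q$, $p$ and $\gamma>0$.*

### 3.2. Revenue near a Tie

Let $P_{kj}(t)$ be the probability that product $k$ is in position $j$ at time $t$. The *display frequencies* are $\bar P(t)=t^{-1}\int_0^tP(s)\,ds$. Both matrices are doubly stochastic. In the next two lemmas, constants depend only on $F,K,g,p,B_0$ and $L$.

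**Lemma 3.1.** *Fix $L\ge1$. Suppose that $q\in[0,1]$, that $|q_k-q|\le\eta$ for all $k$, and that $T\ge1$ and $\eta T\le L$. With $a$ and $m$ evaluated at $q$, every control satisfies*

$$N_k(T)=T\,(\bar P(T)a)_k+O(1+\log T), \tag{3.2}$$

$$R_T=T\sum_ja_j-\sum_kc_k\int_1^T\frac{(P(t)m)_k}{(\bar P(t)a)_k}\,\frac{dt}t+O(1). \tag{3.3}$$

**Lemma 3.2.** *There is a constant $C$ such that the following hold for every configuration, every control and all $1\le t_0\le T$.*

*(a) $R_T^*-R_T\ge R_{t_0}^*-R_{t_0}-C$.*

*(b) If $Q$ is generic, $t_0\ge C/\Gamma$, and the control displays $z_\infty$ after $t_0$, then $R_T^*-R_T\le R_{t_0}^*-R_{t_0}+C$.*

Products whose qualities differ by $\eta$ thus behave as tied until time $1/\eta$. Regret incurred by then cannot be recovered later, up to a constant.

## 4. The Platform's Ranking Problem beyond Logit Demand

### 4.1. The Full Information Benchmark Characterizes Logit Demand

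**Theorem 4.1.** *Let $K=2$, and fix $p\in(0,1)$ and $B_0>0$. Under Assumption 2.1, the following are equivalent.*

*(i) $F$ is Gumbel.*

*(ii) For every $g(2)>0$ and every generic $Q$, the static oracle is optimal for all sufficiently large $T$.*

*(iii) For every $g(2)>0$, $\mathfrak R^2_{\mathsf S}<\infty$.*

*(iv) For every $g(2)>0$, $\mathfrak R^2_{\mathsf G}<\infty$.*

*(v) For every $g(2)>0$, some monotone index policy $\Pi$ has $\mathfrak R^2_\Pi<\infty$.*

The equivalence of (ii) and (iii) leaves no intermediate case. If the static oracle is within a constant of optimal at each search cost, then it is exactly optimal. By (v), no choice of a nonincreasing exploration bonus restores finite regret.

### 4.2. Regret Analysis for Index Policies

For $K=2$, let $\mathfrak R^2_\Pi(\eta)$ be the supremum of the regret over generic configurations with $|q_1-q_2|=\eta$.

**Theorem 4.2.** *Let $K=2$, and fix $p$, $B_0$ and $g(2)$.*

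*(a) Suppose that $\kappa_1\ne\kappa_2$ and $m_1\ne m_2$ at some $q^\circ\in(0,1)$. There are $c_*,\eta_0>0$ such that the static oracle and every monotone index policy satisfy*

$$\mathfrak R^2_\Pi(\eta)\ge c_*\log(1/\eta)\qquad\text{for } 0<\eta<\eta_0 .$$

*(b) Suppose that $m_1>m_2$ for all $q\in[0,1]$. As $\eta\to0$,*

$$\mathfrak R^2_{\mathsf S}(\eta)=B_0\max_{q\in[0,1]}|\kappa_2-\kappa_1|\,\log(1/\eta)+O(1),$$

*and $\mathfrak R^2_{\mathsf G}(\eta)$ and $\mathfrak R^2_{\mathsf{SG}}(\eta)$ are $O(\log(1/\eta))$.*

The constants in (a) do not depend on the index, so it does not help to tune the index to $\eta$. By Proposition 3.1(b), both parts apply to normal tastes at every price and search cost.

The obstruction depends on the sign of $\kappa_2-\kappa_1$. If it is positive, an underrated product should be on top even when it has the lower rating and more reviews. No monotone index does this. If it is negative, two overrated products should share the top position so that their sales are proportional to $\sqrt{|c_k|}$, while an underrated product should stay below a correctly rated one. The proof shows that no monotone index meets both requirements across a range of qualities.

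### 4.3. Regret Analysis for the Static Oracle with Many Products

Fix $\delta\in(0,1)$. For each $K$, let $Q^K$ be any configuration with

$$1\ge q_1>\dots>q_K\ge\delta,\qquad \hat q_{k,0}=q_k\ \ (k<K),\qquad \hat q_{K,0}=q_K-\delta .$$

**Theorem 4.3.** *Let $F=\Phi$, fix $p$ and $B_0$, and suppose that $g(K)/\sqrt{\log K}\to\infty$. Then $Q^K$ is generic, $z_\infty=(1,\dots,K)$, and the following hold as $K\to\infty$.*

*(a) Suppose that $\Pi$ keeps product $K$ on top for at least one unit of time before time $t_1$, and displays $z_\infty$ after $t_1$. Then*

$$\liminf_{T\to\infty}\{R_T^\Pi(Q^K)-R_T^{\mathsf S}(Q^K)\}\ge e^{(\delta-o(1))g(K)}-t_1 .$$

*In particular, $\mathfrak R_{\mathsf S}(Q^K)\ge e^{(\delta-o(1))g(K)}$.*

*(b) If, for some fixed $n$, we also have $q_j-q_{j+1}\ge K^{-n}$ and $g(j+1)-g(j)\ge K^{-n}$ for all $j<K$, then*

$$\mathfrak R_{\mathsf S}(Q^K)=e^{(\delta+o(1))g(K)} .$$

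The growth condition covers linear and logarithmic search costs. The mechanism is the thin normal tail. Under standard logit demand, underrating by $\delta$ divides demand by at most $e^\delta$ in any position. Under probit demand it divides the demand in the last position by about $e^{\delta g(K)}$, so each early review collected there costs exponentially many sales.

The platform need not know which product to promote.

**Corollary 4.1.** *In the setting of Theorem 4.3, suppose that $g(K)/\log K\to\infty$. Consider the uninformed policy that puts each product on top for one unit of time and then sorts by rating. At $Q^K$ its long-run revenue exceeds that of the static oracle by at least $e^{(\delta-o(1))g(K)}$.*

### 4.4. Rankings That Never Settle

The improvements so far use a temporary promotion or a constant lottery over rankings. With three exactly tied products, these can be insufficient.

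**Theorem 4.4.** *Let $F=\Phi$ and $K=3$, and fix $p$ and $B_0$. Let all products have the same quality $q$ and the same initial rating, which is below $q$. For a nonempty open set of search costs $(g(2),g(3))$, there are a constant $c_*>0$ and a control, periodic in $\log t$ for $t\ge1$, whose revenue $R_T^{\rm cyc}$ satisfies*

$$\liminf_{T\to\infty}\frac{R_T^{\rm cyc}-R_T}{\log T}\ge c_*$$

*against every control whose display frequencies $\bar P(t)$ converge.*

The control shifts probability among three rankings in a fixed cyclic order, with cycles of geometrically increasing length. The gain comes from the order in which the rankings are used, which plays no role under logit demand.

## Appendix A: Proofs for the Main Theoretical Results

We first record some facts for $F=\Phi$. Here $1/h(x)=\int_0^\infty e^{xs-s^2/2}ds$, so $h$ is strictly decreasing and strictly log-concave. Hence $-h'/h=h(x)+x$ is positive and strictly increasing. Since $h(0)<1$, it follows that

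$$-x<h(x)\le1+|x|,\qquad\text{and}\qquad -h'(x)\ge(h(-1)-1)\,\phi(x)>0\ \text{ for }x\ge-1. \tag{A.1}$$

### A.1. Proofs for Section 3

**Proof of Proposition 3.1.** (a) If $F$ is Gumbel, then $h$ is an exponential function, and (3.1) gives $\kappa_1=\kappa_2$. For the converse, suppose that $\kappa_1=\kappa_2$ for all $(q,\gamma)$. Regard $d_0,d_1,d_2$ as functions of $(u_0,u_1,u_2)$. They are invariant under common shifts and satisfy $\partial_id_j=\partial_jd_i$. In particular, $\kappa_j=-\partial_0\log d_j$. Let $\varepsilon=\min(p,1-p)$.

*Step 1.* By hypothesis, $\partial_0(d_1/d_2)=0$ when $|u_1-u_0|<\varepsilon$ and $u_2<u_1$. On that region $d_1/d_2=\theta(u_1-u_2)$ for a positive differentiable function $\theta$ on $(0,\infty)$. Tastes are i.i.d., so the same holds with the labels 0 and 1 exchanged. For $u_2=0$ and $u_0,u_1>0$ with $|u_0-u_1|<\varepsilon$, this gives

$$d_i=\frac{\theta(u_i)}{1+\theta(u_0)+\theta(u_1)},\qquad i=0,1.$$

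The identity $\partial_0d_1=\partial_1d_0$ now reads $\theta'(u_0)/\theta(u_0)=\theta'(u_1)/\theta(u_1)$. Thus $\theta'/\theta$ is locally constant, and $\theta(x)=\theta_0e^{bx}$. Letting $u_0\to\infty$ with $u_1=u_0+u$ yields

$$\mathsf P(\xi_0-\xi_1\le u)=\frac1{1+e^{-bu}},\qquad|u|<\varepsilon.$$

Since $f>0$, we have $b>0$.

*Step 2.* The density of $\xi_0-\xi_1$ is the Fourier transform of the finite positive measure $|\hat f(\omega)|^2d\omega/2\pi$. Near zero it equals the logistic density, which is the transform of $\frac{\pi\omega/b}{\sinh(\pi\omega/b)}\,d\omega/2\pi$.

A finite positive measure whose transform is smooth near zero has all moments, and they are given by the derivatives at zero. A measure with an exponential moment is determined by its moments (Feller, 1971, Chapter XV). Therefore

$$|\hat f(\omega)|^2=\frac{\pi\omega/b}{\sinh(\pi\omega/b)}\qquad\text{for all }\omega.$$

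So $\hat f$ has no zeros and decays exponentially.

*Step 3.* Fix $\gamma>0$ and let $\psi(x)=f(x)F(x+\gamma)-\theta(\gamma)f(x+\gamma)F(x)$, a continuous integrable function. At utilities $(0,u,u-\gamma)$, the equation $d_1=\theta(\gamma)d_2$ says that $\int\psi(x)F(x+u)\,dx=0$ for $|u|<\varepsilon$. Hence $u\mapsto\int\psi(x)f(x+u)\,dx$ vanishes near zero. Its Fourier transform decays exponentially, so it is real analytic and vanishes everywhere. As $\hat f$ has no zeros, $\psi=0$.

This means that $h(x)=\theta_0e^{b\gamma}h(x+\gamma)$ for all $x$ and all $\gamma>0$. Letting $\gamma\to0$ gives $\theta_0=1$, so $h(x)=h(0)e^{-bx}$. Then $F(x)=\exp(-\int_x^\infty h)$ is Gumbel.

*Step 4.* The sets $\{\kappa_1=\kappa_2\}$ and $\{m_1=m_2\}$ are closed in the connected set $(0,1)\times(0,\infty)$. They are disjoint because $a_1>a_2$. If they cover that set, one of them is the whole set. The second is not, because as $\gamma\to\infty$ we have $m_2\to0$ while $m_1$ has a positive limit. The first is the whole set only if $F$ is Gumbel.

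(b) Since $h$ is strictly decreasing, (3.1) gives $m_1>m_2$. Also, $\kappa_j$ is the mean of $h(x)$ under the weight $h(x-u_j)H(x)$. By strict log-concavity, $h(x-u_1)/h(x-u_2)$ is strictly increasing in $x$. The first weight therefore gives the smaller mean to the decreasing function $h$. □

**Proof of Lemma 3.1.** Demand is bounded below on $[0,1]^K$, so $1/N_k(t)=O(1/(1+t))$. Thus $\hat q_k(t)-q=O(1/(1+t))$ for $t\le T$, and $\dot N_k=(Pa)_k+O(1/(1+t))$. Integration gives (3.2). By Taylor's theorem,

$$\sum_z\pi_zr(\hat{\boldsymbol q},z)=\sum_ja_j-\sum_k\frac{c_k(Pm)_k}{N_k}+O\big(\eta+(1+t)^{-2}\big).$$

For $t\ge1$, replacing $N_k$ by $t(\bar Pa)_k$ adds an error $O((1+\log t)/t^2)$. All errors have bounded integrals up to $T$, which gives (3.3). □

**Proof of Lemma 3.2.** Let $\pi$ be the given control and $\pi'$ another one. Put $\theta(t)=\frac12\int_{t_0}^t\|\pi-\pi'\|_1$. Both rating vectors are within $O(1/t)$ of $\boldsymbol q$. So for $t\ge t_0$,

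$$\|N-N'\|=O\big(t_0+\log(t/t_0)+\theta(t)\big),\qquad\|\hat{\boldsymbol q}-\hat{\boldsymbol q}'\|=O\big(\|N-N'\|/t^2\big).$$

Integration by parts gives $\int_{t_0}^T\theta/t^2\,dt\le\int_{t_0}^T\dot\theta/t\,dt$, and therefore

$$\int_{t_0}^T\|\hat{\boldsymbol q}-\hat{\boldsymbol q}'\|\,dt=O\Big(1+\int_{t_0}^T\frac{\dot\theta}t\,dt\Big). \tag{A.2}$$

For (a), let $\pi'$ be arbitrary before $t_0$ and equal to $\pi$ afterwards. Then $\theta=0$, so the revenues on $[t_0,T]$ differ by $O(1)$. Take the supremum over $\pi'$.

For (b), let $\pi'$ be arbitrary. After $t_0$, its sales rate exceeds that of $\pi$ by at most $O(\|\hat{\boldsymbol q}-\hat{\boldsymbol q}'\|)-\dot\theta\,(\Gamma-O(1/t))$. By (A.2), its gain on $[t_0,T]$ is at most $C-\int_{t_0}^T\dot\theta\,(\Gamma-C/t)\,dt\le C$. □

### A.2. Proofs for Sections 4.1 and 4.2

**Proof of Theorem 4.1.** Clearly (ii) implies (iii), and (iv) implies (v). If (i) fails, then Proposition 3.1(a) and Theorem 4.2(a), proved below, show that (iii) and (v) fail. It remains to derive (ii) and (iv) from (i). Statement (ii) is then a case of Proposition 4.1 of Maglaras et al. (2023); the following argument gives both.

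Under (i), $d_k/d_0=e^{b(\hat q_k-p-g(z_k))}$ for some $b>0$. Put $w=e^{-bg(2)}$ and $v_k=e^{b(q_k-p)}$. Label the products so that $\eta=q_1-q_2>0$. Define the exposure

$$x_k(t)=\int_0^t\sum_z\pi_z\,d_0(\hat{\boldsymbol q},z)\,e^{-bg(z_k)}\,ds.$$

Then $\dot N_k=e^{b(\hat q_k-p)}\dot x_k$. Hence $N_k-B_0=\Psi_k(x_k)$ for an increasing function $\Psi_k$ that does not depend on the control, with $\Psi_k'(x)=v_k+O(1/x)$.

Let $\tau=T-R_T$ be the mass of non-buyers, which is of order $T$. At time $T$ we have $x_1=\tau-\Delta$ and $x_2=w\tau+\Delta$, where $\Delta$ is $1-w$ times the mass of non-buyers who saw product 2 on top. The function $\Lambda(\tau)=\tau+\Psi_1(\tau)+\Psi_2(w\tau)$ has $\Lambda'\ge1$. From $T=\tau+\Psi_1(x_1)+\Psi_2(x_2)$ we obtain

$$\Lambda(\tau)=T+\Delta\,\big(v_1-v_2+O(1/T)\big),$$

uniformly over controls. For large $T$ the last factor is positive, so $\Delta=0$ minimizes $\tau$. This is (ii).

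The greedy policy has product 1 on top after time $O(1/\eta)$, so its $\Delta$ is $O(1/\eta)$. Since $v_1-v_2=O(\eta)$, its regret is bounded uniformly in $Q$. This is (iv). □

**Proof of Theorem 4.2.** *Step 1: a formula for the regret.* Suppose that $|q_k-q|\le\eta$ for $k=1,2$. Write $m_j=\alpha+\beta a_j$, so that $\kappa_2-\kappa_1=\alpha(1/a_2-1/a_1)$. Define

$$y(t)=\bar P_{11}(t),\qquad A_q(y)=ya_1+(1-y)a_2,\qquad V(y)=\alpha\Big(\frac{c_1}{A_q(y)}+\frac{c_2}{A_q(1-y)}\Big).$$

We have $(Pm)_k=\alpha+\beta(Pa)_k$, and $(Pa)_k/(t(\bar Pa)_k)$ is the derivative of $\log(t(\bar Pa)_k)$. So (3.3) becomes

$$R_T=(a_1+a_2)T-\beta(c_1+c_2)\log T-\int_1^TV(y(t))\,\frac{dt}t+O(1).$$

A constant control realizes any constant $y$. Hence, for $1\le T\le L/\eta$,

$$R_T^*-R_T=\int_1^T\Big(V(y(t))-\min_{[0,1]}V\Big)\frac{dt}t+O(1). \tag{A.3}$$

By Lemma 3.2(a), the integral in (A.3) is a lower bound on the long-run regret, up to $O(1)$.

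At the true qualities, the sales rates of the two rankings differ by $(q_1-q_2)(m_1-m_2)+O(\eta^2)$. For part (a), choose a compact interval $J\subset(0,1)$ around $q^\circ$ on which $\alpha$ and $m_1-m_2$ do not vanish. For small $\eta$, all configurations used below are then generic.

*Step 2: the static oracle.* Let one quality be $q$ and the other be at distance $\eta$ from it. Take $\hat{\boldsymbol q}_0=(0,1)$. Then $c_1\ge0\ge c_2$, so $V$ is monotone, and

$$V(0)-V(1)=(c_1-c_2)(\kappa_2-\kappa_1),\qquad c_1-c_2\ge B_0(1-\eta).$$

Exchanging $q_1$ and $q_2$ reverses $z_\infty$ but not the direction of monotonicity. In one of the two configurations, therefore, $\mathsf S$ keeps $y$ at the endpoint that maximizes $V$. Its regret there is at least $B_0|\kappa_2-\kappa_1|\log(1/\eta)-O(1)$. Taking $q=q^\circ$ proves (a) for $\mathsf S$. Taking a maximizer of $|\kappa_2-\kappa_1|$ proves the lower bound in (b).

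*Step 3: the upper bounds in (b).* The two terms of $V$ are monotone, with total variations $|c_k|\,|\kappa_2-\kappa_1|$. If $c_1c_2\ge0$, they move in opposite directions, and each $|c_k|\le B_0$. Otherwise $|c_1|+|c_2|=|c_1-c_2|\le B_0(1+\eta)$. In both cases

$$\max V-\min V\le B_0(1+\eta)|\kappa_2-\kappa_1|.$$

Here $\Gamma$ is of order $\eta$, and $z_\infty$ puts the better product first. For a large enough constant $L$, each of $\mathsf S$, $\mathsf G$ and $\mathsf{SG}$ displays $z_\infty$ after $t_0=L/\eta$. Now apply (A.3) at $t_0$ and Lemma 3.2(b).

*Step 4: index policies when $\alpha>0$.* Take $q_2=\hat q_{2,0}=q^\circ$, $q_1=q^\circ-\eta$ and $\hat q_{1,0}=0$. Then $\hat q_1<\hat q_2$ at all times. Whenever $N_1\ge N_2$, product 1 has the strictly smaller index and is placed second, so $\dot N_1<\dot N_2$. Hence $N_1\le N_2$ throughout. By (3.2),

$$y(t)\le\tfrac12+O((1+\log t)/t),\qquad1\le t\le1/\eta.$$

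Since $V$ is strictly decreasing, the regret is at least $(V(\frac12)-V(1))\log(1/\eta)-O(1)$.

*Step 5: index policies when $\alpha<0$.* For $q\in J$, define two configurations, both with qualities $(q+\eta,q)$:

$$Q^A(q):\ (c_1,c_2)=(\nu\sigma,0),\qquad Q^B(q):\ (c_1,c_2)=-\sigma\big(A_q(\tfrac14)^2,A_q(\tfrac34)^2\big).$$

Here $\sigma>0$ is fixed and small enough that the initial ratings lie in $[0,1]$ for all $\nu\in(0,1)$ and all small $\eta$. In $Q^A$, the function $V$ is strictly increasing, with minimum at $0$. In $Q^B$, it is strictly convex, with minimum at $\frac14$.

Let $A=A_{q^\circ}$, let $\lambda\in(1,2]$, and put $\varepsilon=(\lambda-1)/24$. Consider a window $[s,\lambda s]\subset[s_0,\eta^{-1/2}]$. Let $\delta_s$ be a multiple of $\eta$ nearest to $\sigma A(\frac12)/s$. Run the policy on $Q^A(q+\delta_s)$ and on $Q^B(q)$, where both $q$ and $q+\delta_s$ lie in $J$. We claim that the inequalities

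$$y^A(t)\le\varepsilon\qquad\text{and}\qquad|y^B(t)-\tfrac14|\le\varepsilon \tag{A.4}$$

cannot both hold throughout the window.

Suppose that they do. By (3.2), the states throughout the window are as follows.

| | $N_1/s$ | $N_2/s$ | $s(\hat q_1-q)/\sigma$ | $s(\hat q_2-q)/\sigma$ |
|---|---|---|---|---|
| $Q^A(q+\delta_s)$ | $A(0)$ | $A(1)$ | $A(\frac12)$ | $A(\frac12)$ |
| $Q^B(q)$ | $A(\frac14)$ | $A(\frac34)$ | $A(\frac14)$ | $A(\frac34)$ |

Each entry has error $O(\nu+(\lambda-1)+|J|+(1+\log s)/s+s\eta)$. Fix $\nu$, $\lambda-1$ and $|J|$ small and $s_0$ large, so that for all small $\eta$ each error is below $(A(1)-A(0))/8$. None of these choices depends on the index.

Then product 1 has a higher rating and fewer reviews in run $A$ than in run $B$. Product 2 has a lower rating and more reviews. So whenever product 1 has a weakly larger index than product 2 in run $B$, it has a strictly larger one in run $A$. It follows that $P^A_{11}\ge P^B_{11}$ almost everywhere in the window. But (A.4) gives

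$$\int_s^{\lambda s}P_{11}^A\,dt\le2\varepsilon s,\qquad\int_s^{\lambda s}P_{11}^B\,dt\ge(\tfrac14-\varepsilon)\lambda s-(\tfrac14+\varepsilon)s\ge3\varepsilon s.$$

This contradiction proves the claim.

We have $|dy/d\log t|\le1$ and $\log\lambda\ge\varepsilon$. In one of the two runs, therefore, $y$ stays at least $\varepsilon/2$ from the minimizer of $V$ on a part of the window of logarithmic length $\varepsilon/2$. The window contributes at least a fixed constant $c'>0$ to the integral in (A.3) for that run.

Finally, let $q$ range over the grid $\mathcal J=J\cap\eta\mathbb Z$. For large $s_0$ and small $\eta$, at least half of the grid points satisfy $q+\delta_s\in\mathcal J$. Each window thus contributes at least $c'|\mathcal J|/2$ in total to the $2|\mathcal J|$ configurations $Q^A(q),Q^B(q)$ with $q\in\mathcal J$. There are $\Omega(\log(1/\eta))$ disjoint windows, and the integrand in (A.3) is nonnegative. So one of these configurations has regret $\Omega(\log(1/\eta))$. □

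### A.3. Proofs for Section 4.3

**Proof of Theorem 4.3.** Write $G=g(K)$. Constants in this proof do not depend on $K$. The growth condition implies that $\sum_jh(g(j)-1)<\infty$ and $\prod_j\Phi(g(j)-1)>0$.

*Step 1: sorting.* Suppose that $q_i>q_k$ but $z_i>z_k$. Exchanging the two products changes $\sum_j\log\Phi(x-u_j)$ by

$$\int_{q_k}^{q_i}\int_{g(z_k)}^{g(z_i)}h'(x+p-q+\gamma)\,d\gamma\,dq<0. \tag{A.5}$$

The exchange therefore lowers $d_0$, so $z_\infty=(1,\dots,K)$ is the unique maximizer. Put $r_\infty=r(\boldsymbol q,z_\infty)$.

*Step 2: demand in the last position.* Under $z_\infty$, the utilities $u_0,\dots,u_{K-1}$ are constant over time. Let $H_-(x)=\prod_{j=0}^{K-1}\Phi(x-u_j)$. When product $K$ has utility $v\in[-G-p,-G-p+1]$, its demand and the derivative of $r$ with respect to $v$ are

$$D(v)=\int\phi(x-v)H_-(x)\,dx,\qquad M(v)=\int h(x)\phi(x-v)H_-(x)\,dx.$$

Let $X$ have density $e^{-U(x)}=\phi(x-v)H_-(x)/D(v)$. Then

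$$U'(x)=x-v-\sum_{j=0}^{K-1}h(x-u_j),\qquad U''\ge1.$$

Let $x_v$ be the zero of $U'$. At $x=0$ the sum is bounded uniformly in $K$, so $x_v<0$ for large $K$. For any fixed $i<K$, (A.1) gives

$$G+p\ge x_v-v\ge\sum_{j=1}^i(u_j-x_v)\ge i\,\big(|x_v|-p-g(i)\big).$$

Since $i$ is arbitrary, $x_v=o(G)$ uniformly in $v$.

Integration by parts gives $\mathsf E(X-x_v)^2\le\mathsf E[(X-x_v)U'(X)]=1$. In particular, $\mathsf P(X\le2)\ge\frac34$. Consequently,

$$\frac{D'(v)}{D(v)}=\mathsf EX-v=(1+o(1))G,\qquad\tfrac34h(2)\le\frac{M(v)}{D(v)}=\mathsf E\,h(X)\le2+|x_v|. \tag{A.6}$$

*Step 3: the loss per review.* The ratings depend only on $N=N_K$. Put $s=B_0\delta/N$ and $u=q_K-p-G$, and define

$$\ell(N):=\frac{r_\infty-r(\hat{\boldsymbol q},z_\infty)}{d_K(\hat{\boldsymbol q},z_\infty)}=\int_0^s\frac{M(u-s+x)}{D(u-s)}\,dx.$$

By (A.6), the integrand is $e^{xG+o(G)}$. For $G\ge1$, the integral $\int_0^se^{xG}dx$ lies between $(s/G)e^{sG-1}$ and $se^{sG}$. Hence, uniformly in $N\ge B_0$,

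$$\ell(N)=s\,e^{sG+o(G)}. \tag{A.7}$$

A change of variables from time to reviews gives

$$r_\infty T-R_T^{\mathsf S}=\int_{B_0}^{N^{\mathsf S}(T)}\ell(N)\,dN. \tag{A.8}$$

*Step 4: part (a).* When product $K$ is on top, its demand is at least

$$\underline d:=\int_0^1\phi(x+p)\Phi(x)\,dx\;\prod_{j\ge2}\Phi(g(j)-1)>0.$$

So $N^\Pi(t_1)\ge B_0+\underline d$, and for $T\ge t_1$,

$$r_\infty T-R_T^\Pi\le t_1+\int_{B_0+\underline d}^{N^\Pi(T)}\ell(N)\,dN.$$

After $t_1$, the paths $N^\Pi$ and $N^{\mathsf S}$ solve the same autonomous equation, so one is a time shift of the other. Their difference stays bounded as $T\to\infty$, while $\ell(N)\to0$. Comparison with (A.8) gives

$$\liminf_{T\to\infty}\{R_T^\Pi-R_T^{\mathsf S}\}\ge\int_{B_0}^{B_0+\underline d}\ell(N)\,dN-t_1.$$

For large $K$ the range of integration contains $[B_0,B_0(1+1/G)]$, where $s\ge\delta-1/G$. By (A.7), the integral is at least $e^{(\delta-o(1))G}$. Taking $t_1=1$ gives the bound on the regret.

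*Step 5: part (b).* Every $z\ne z_\infty$ admits an exchange as in Step 1. For $x\in[0,1]$, the separation hypothesis and (A.1) show that (A.5) has magnitude at least $K^{-2n}e^{-O(G^2)}=e^{-O(G^2)}$. On that interval, $\phi(x)\prod_{j\ge1}\Phi(x-u_j)$ is bounded below by a positive constant. Hence $\Gamma\ge e^{-O(G^2)}$.

By (A.7), $\ell(N)\le B_0L/N$ for some $L=e^{(\delta+o(1))G}$. Let $N^*=B_0L/\Gamma$. For $N\ge N^*$, every ranking satisfies

$$r_\infty-r(\hat{\boldsymbol q},z)\ge\ell(N)\,d_K(\hat{\boldsymbol q},z).$$

For $z_\infty$ this is an equality. For other rankings the left side is at least $\Gamma\ge\ell(N)$, because $\hat{\boldsymbol q}\le\boldsymbol q$. For $N<N^*$ the left side is still nonnegative.

The ranking $z_\infty$ also minimizes $d_K$ at each $N$. Indeed, moving product $K$ to the bottom and shifting the others up lowers its demand. Sorting its rivals then lowers the distribution function of their best utility pointwise, by (A.5). Thus every control has $N(T)\ge N^{\mathsf S}(T)$, and for large $T$,

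$$r_\infty T-R_T\ge\int_{N^*}^{N^{\mathsf S}(T)}\ell(N)\,dN.$$

Together with (A.8), this yields

$$R_T^*-R_T^{\mathsf S}\le\int_{B_0}^{N^*}\ell(N)\,dN\le B_0L\log(L/\Gamma)=e^{(\delta+o(1))G}.\qquad\square$$

**Proof of Corollary 4.1.** At $Q^K$ the ratings are always in the same order as the qualities, so sorting by rating displays $z_\infty$. Apply Theorem 4.3(a) with $t_1=K=e^{o(g(K))}$. □

### A.4. Proofs for Section 4.4

**Proof of Theorem 4.4.** Let $c>0$ be the common value of the $c_k$. In logarithmic time $s=\log t$ we have $P=\bar P+d\bar P/ds$. By Lemma 3.1 with $\eta=0$,

$$R_T=T\sum_ja_j-c\int_0^{\log T}\sum_k\frac{(Pm)_k}{(\bar Pa)_k}\,ds+O(1). \tag{A.9}$$

For a doubly stochastic matrix $P$, define $W(P)=\sum_k(Pm)_k/(Pa)_k$.

Suppose that $\bar P\to P_\infty$. Since $\int_0^SP\,ds=\int_0^S\bar P\,ds+O(1)$, the integral in (A.9) equals $(W(P_\infty)+o(1))\log T$. It therefore suffices to find a periodic control for which the integrand has mean strictly below $\min W$.

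*Step 1: for some search costs, every minimizer of $W$ has a row with no zero.* Let $\mathcal E$ be the compact set of doubly stochastic matrices with a zero in every row. Take $g=\gamma\tilde g$, with $\tilde g=(0,1,3)$ and $\gamma$ small. With $H$ as in (3.1), put

$$\mathcal A(v)=\int h(x-v)H(x)\,dx,\qquad\mathcal M(v)=\int h(x)h(x-v)H(x)\,dx.$$

Let $u=q-p$. Expanding $a_j=\mathcal A(u-\gamma\tilde g_j)$ and $m_j=\mathcal M(u-\gamma\tilde g_j)$ gives

$$a_j=\mathcal A(u)-\gamma\tilde g_j\mathcal A'(u)+O(\gamma^2),\qquad m_j=\alpha+\beta a_j+e_j,\qquad e_j=O(\gamma^2),$$

where $\beta=\mathcal M'(u)/\mathcal A'(u)$ and $\alpha=\mathcal M(u)-\beta\mathcal A(u)$.

Both $\mathcal A'(u)$ and $\alpha$ have positive limits as $\gamma\to0$. For $\mathcal A'$ this follows from $h'<0$. For $\alpha$, note that $\mathcal M/\mathcal A$ and $\mathcal M'/\mathcal A'$ are the means of $h(x)$ under the weights $h(x-u)H(x)$ and $-h'(x-u)H(x)$. The ratio of the second weight to the first is strictly increasing. So the second mean is strictly smaller, including at $\gamma=0$.

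Let $\bar a=\frac13\sum_ja_j$ and $b=Pa$. Since $\sum_kb_k=3\bar a$ and $\sum_k(Pe)_k=\sum_je_j$, we have, uniformly in $P$,

$$W(P)=3\beta+\sum_k\frac{\alpha+(Pe)_k}{b_k}=W\big(\tfrac13\mathbf1\mathbf1^\top\big)+\frac{\alpha\gamma^2\mathcal A'(u)^2}{\bar a^3}\,\big\|P\tilde g-\tfrac43\mathbf1\big\|_2^2+O(\gamma^3).$$

No $P\in\mathcal E$ has $P\tilde g=\frac43\mathbf1$. Each of its rows would have to be $(\frac59,0,\frac49)$ or $(0,\frac56,\frac16)$, and then the first column could not sum to one. By compactness, $\min_{\mathcal E}W>\min W$ for small $\gamma$. By continuity, this inequality holds on a nonempty open set of search costs.

*Step 2: nondegeneracy.* Let

$$\Delta=(a_1-a_3)(m_2-m_3)-(a_2-a_3)(m_1-m_3).$$

This is twice the signed area of the triangle with vertices $(a_j,m_j)$. Normal choice probabilities are real analytic in the utilities, so $\Delta$ is real analytic on the connected set $\{0<g(2)<g(3)\}$. As $g(3)\to\infty$, it tends to the two-product quantity $a_1a_2(\kappa_2-\kappa_1)$, which is positive by Proposition 3.1(b). Hence $\Delta\ne0$ on a dense open set. Fix search costs in its intersection with the open set of Step 1.

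*Step 3: the cycle.* Let $P^*$ minimize $W$, and let its row $k_0$ have no zero. By Birkhoff's theorem, $P^*$ is a convex combination of permutation matrices. For $j=1,2,3$, choose one with positive weight, $Z^j$, whose ranking $z^j$ puts product $k_0$ in position $j$. Put $X=Z^1-Z^3$ and $Y=Z^2-Z^3$. For $s\ge0$ define

$$\bar P=P^*+\frac\varepsilon\omega\,(X\cos\omega s+Y\sin\omega s),\qquad P=\bar P+\varepsilon\,(Y\cos\omega s-X\sin\omega s).$$

For $t<1$, use the constant matrix $P^*+(\varepsilon/\omega)X$. Only the weights of $Z^1,Z^2,Z^3$ are perturbed. So for a small fixed $\varepsilon>0$ and all $|\omega|\ge1$, this defines a control, and its display frequencies are $\bar P$.

The integrand of (A.9) is

$$W(\bar P)+\varepsilon\sum_k\frac{(Ym)_k\cos\omega s-(Xm)_k\sin\omega s}{(\bar Pa)_k}.$$

Expanding in $1/\omega$ and averaging over one period gives the mean

$$W(P^*)-\frac{\varepsilon^2}{2\omega}\sum_k\frac{(Xa)_k(Ym)_k-(Ya)_k(Xm)_k}{(P^*a)_k^2}+O(\omega^{-2}). \tag{A.10}$$

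The $k$th numerator is twice the signed area of the triangle whose vertices are the points $(a_i,m_i)$ for $i=z_k^1,z_k^2,z_k^3$. For $k=k_0$ it equals $\Delta$. For $k\ne k_0$, the map $j\mapsto z^j_k$ has no fixed point, because $z^j$ gives position $j$ to $k_0$. That map is therefore either not injective or a 3-cycle, and the numerator is $0$ or $\Delta$, respectively.

The sum in (A.10) is thus nonzero and has the sign of $\Delta$. Choose $\omega$ with the same sign and with $|\omega|$ large. Then (A.10) is strictly less than $\min W$, which proves the theorem. □
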